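\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\df}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}

\title{A universal phase boundary for sampling from\\ Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwon, Qin, Wang and Wei showed that the Gibbs sampler of the Restricted Boltzmann Machine with zero biases and all weights equal to $c/n$ has a phase transition at $c_\star\approx-5.87$. We prove that this constant is universal. For every machine with nonpositive weights and biases, the mixing time is logarithmic in the number of nodes if the weight matrix has operator norm below $|c_\star|$, and at most polynomial if the norm equals $|c_\star|$. Nothing is assumed about the graph, the degrees, the layer sizes or the individual weights. More generally, for weights of both signs, we find the exact phase boundary in terms of the norm of the absolute weights and the largest input that a node can receive. Beyond the boundary, mixing can take exponential time and approximating the partition function is \#BIS-hard. For unrestricted Boltzmann machines, the same curve separates polynomial-time approximation from NP-hardness.
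\end{abstract}

\section{Introduction}\label{sec:intro}

A Restricted Boltzmann Machine (RBM) is a distribution on two layers of binary variables in which only variables from different layers interact. Training an RBM and generating data from it both rely on the Gibbs sampler that redraws the two layers in turn. One would therefore like to tell from the weights how long this sampler must run.

Tosh \cite{tosh} proved logarithmic mixing when $\|W\|_1\|W^T\|_1<4$, where the two factors are the largest absolute column sum and row sum of the weight matrix. Kwon, Qin, Wang and Wei \cite{kwon} asked whether this condition is sharp and what happens beyond it. They treated the machine with zero biases and all weights equal to $c/n$. Its mixing time is $O(\log n)$ for $c>c_\star\approx-5.87$, lies between $n^{1/4-o(1)}$ and $O(n^5)$ for $c=c_\star$, and is exponential for $c<c_\star$. Their proofs use the symmetry of this machine to reduce the sampler to a one-dimensional chain.

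Existing general results do not reach $c_\star$. Spectral conditions that are uniform in the biases, from Hayes \cite{hayes} to the recent ones of Wang \cite{wang} and Guo, Spielman and Zhang \cite{gsz}, stop at $|c|=4$ in this example. Feng, Guo and Yang \cite{fgy} prove polylogarithmic mixing for nonnegative biases and positive weights that are bounded away from zero. For repulsive interactions with one common edge weight, there is a sharp theory in terms of the maximum degree \cite{weitz,lly,slysun,alo,cfyz,ce}, which now includes the critical point \cite{ccyz,cjmyz}. The degree has been replaced by the connective constant in \cite{sssy}, and by the spectral radius for graphs of bounded degree in \cite{efthymiou}. An RBM, however, typically has unbounded degrees and weights of many different sizes.

We show that the one-parameter machine is a worst case for the location of the transition: its threshold holds for all weight matrices, up to and including the critical point. The proof has three ingredients.
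\begin{itemize}
\item The mean-field dynamic system of an arbitrary machine contracts in a suitable divergence, exactly up to the threshold of the one-parameter machine. The true marginals satisfy an averaged form of the mean-field equation with no error term, so they inherit this contraction. This step builds on the recursions of Weitz \cite{weitz} and Michelen and Perkins \cite{mp}, and on the use of a tuned H\"older exponent in \cite{sssy}.
\item A bound on the operator norm allows the total weight at a node to be as large as the square root of the number of nodes. The usual passage from contraction to covariance bounds fails at such nodes. We control them by a reversibility argument for paths. This is the main new step, and it is accurate enough to be used at the critical point.
\item We convert the covariance bound into a mixing bound with the localization process of \cite{cfyz,ce}. For logarithmic mixing we need entropic independence \cite{ajkpv}. We prove it without assuming that the marginals are bounded below or stable under conditioning.
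\end{itemize}

\subsection{RBMs and their Gibbs sampler}

Let $V$ be a set of $N\ge2$ nodes. A \emph{Boltzmann machine} has a bias vector $\theta\in\mathbb R^V$ and a symmetric weight matrix $W\in\mathbb R^{V\times V}$ with zero diagonal. Its distribution is
\[
\mu(z)=\frac1Z\exp\Big(\theta\cdot z+\tfrac12 z^TWz\Big),\qquad z\in\{0,1\}^V .
\]
We call $\theta_i+\sum_jW_{ij}z_j$ the \emph{input} of node $i$. Given the other nodes, $z_i=1$ with probability $\sigma(\text{input})$, where $\sigma(t)=e^t/(1+e^t)$.

The machine is an RBM if $V$ splits into a visible and a hidden layer and $W$ vanishes within each layer. We then write $z=(x,y)$, and $(X,Y)$ for a sample from $\mu$. The usual rectangular weight matrix is a block of $W$ and has the same operator norm. One step of the \emph{Gibbs sampler} draws $x$ from $\mu(\cdot\mid y)$ and then draws $y$ from $\mu(\cdot\mid x)$. Let $\tau(\epsilon)$ be the number of steps needed to come within total variation distance $\epsilon$ of $\mu$ from every initial state, and let $\tau=\tau(1/4)$.

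\subsection{Our setup}

Put $A_{ij}=|W_{ij}|$ and $W_{ij}^+=\max\{W_{ij},0\}$. Let $\cM(b,\rho)$ be the class of machines, of any size, such that
\[
\theta_i+\sum_jW_{ij}^+\le b\quad\text{for all }i,\qquad\qquad \|A\|_2\le\rho .
\]
The first condition says that no input can exceed $b$. For nonpositive weights, the two conditions say that the biases are at most $b$ and that $\|W\|_2\le\rho$.

The class contains the \emph{uniform machine}: the RBM with $n$ nodes in each layer, all biases equal to $b$, and all weights between the layers equal to $-\rho/n$. For $b=0$ this is the model of \cite{kwon} with $c=-\rho$.

For $b<2$, define $\xi\in(1,2)$ and $\rho_b$ by
\begin{equation}\label{eq:threshold}
\xi=1+e^{b-\xi},\qquad\qquad \rho_b=\frac{\xi^2}{\xi-1}.
\end{equation}
The function $b\mapsto\rho_b$ is continuous and decreasing. It is asymptotic to $e^{1-b}$ as $b\to-\infty$, and it tends to the classical value $4$ as $b\to2$. For $b=0$, $\xi$ is the number $x_\star\approx1.278$ of \cite{kwon}, and $\rho_0=1+x_\star+e^{x_\star}=|c_\star|$.

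\subsection{Main results}

\begin{theorem}\label{thm:main}
Fix $b<2$. The Gibbs sampler has the following behavior.
\begin{enumerate}
\item[(i)] If $\rho<\rho_b$, there is $C=C(b,\rho)$ such that $\tau(\epsilon)\le C\log(N/\epsilon)$ for every RBM in $\cM(b,\rho)$ and every $\epsilon\in(0,1)$.
\item[(ii)] If $\rho>\rho_b$, the uniform machine has $\tau\ge e^{\Omega(N)}$.
\item[(iii)] If $\rho=\rho_b$, the uniform machine has $\tau=\Omega(\sqrt N)$.
\item[(iv)] If $\rho=\rho_b$, there is $C=C(b)$ such that $\tau\le N^C$ for every RBM in $\cM(b,\rho)$.
\end{enumerate}
\end{theorem}

The main assertions are (i) and (iv). Part (ii) is due to \cite{kwon} when $b=0$, and part (iii) raises the exponent in their lower bound from $1/4$ to $1/2$. The order $\log N$ in (i) is already needed for a union of disjoint edges.

In the notation of \cite{tosh}, $\|A\|_2^2\le\|W\|_1\|W^T\|_1$, with equality for the uniform machine. So for nonpositive weights and biases, the correct constant in Tosh's condition is $c_\star^2\approx34.45$ rather than $4$.

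The same curve governs unrestricted machines, and it is a barrier for all algorithms. Recall that an FPRAS is a randomized algorithm that attains relative error $\epsilon$ in time polynomial in $1/\epsilon$ and the input size. The problem \#BIS is that of counting independent sets in bipartite graphs.

\begin{theorem}\label{thm:comp}
Fix $b<2$, and consider all Boltzmann machines in $\cM(b,\rho)$.
\begin{enumerate}
\item[(i)] The sampler that redraws one uniformly chosen node has spectral gap $\Omega(1/N)$ if $\rho<\rho_b$, and at least $N^{-C(b)}$ if $\rho=\rho_b$. In both cases $Z$ has an FPRAS.
\item[(ii)] If $\rho>\rho_b$, then $Z$ has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$. An FPRAS for the RBMs in the class would give one for \#BIS.
\end{enumerate}
\end{theorem}

Part (ii) is a short consequence of \cite{slysun,cai}. Section \ref{sec:general} sets out the tools. Sections \ref{sec:fast}, \ref{sec:slow} and \ref{sec:critical} treat the cases $\rho<\rho_b$, $\rho>\rho_b$ and $\rho=\rho_b$.

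\section{General Strategies for Proving the Main Results}\label{sec:general}

\subsection{A dynamic system}

The deterministic counterpart of the sampler is the map $p\mapsto\sigma(\theta+Wp)$ on $[0,1]^V$. Since inputs are at most $b$, we write them as $b-h$ with $h\ge0$, and we put
\[
m(h)=\sigma(b-h),\qquad v=m(1-m),\qquad \bar m=\min\{m,1-m\}.
\]
Two exponents are used throughout:
\[
s=\xi/2\in(\tfrac12,1),\qquad r=1-s\in(0,\tfrac12).
\]
They are chosen so that the following inequality is tight at $h=\xi$, which corresponds to the fixed point of the critical uniform machine.

\begin{lemma}\label{lem:psi}
The function $\psi(h)=v(h)\,h^r/\bar m(h)^r$ satisfies $\psi\le\rho_b^{-s}$ on $[0,\infty)$ and tends to $0$ at infinity.
\end{lemma}

Define $d(p,p')=|p^s-p'^s|^{1/s}$ for $p,p'\ge0$. For $p,p'\in[0,1]$, let
\[
\bar d(p,p')=\max\{d(p,p'),\,d(1-p,1-p')\}\le1 .
\]
The function $d$ is homogeneous of degree one. The triangle inequality in $\ell^{1/s}$ gives
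\begin{equation}\label{eq:subadd}
d\Big(\sum_kp_k,\sum_kp_k'\Big)\le\sum_kd(p_k,p_k').
\end{equation}
In particular, $d$ and $\bar d$ are jointly convex.

\begin{proposition}\label{pro:dynamic}
Suppose that no input exceeds $b$. Then for all $p,p'\in[0,1]^V$ and $i\in V$,
\[
\bar d\big(\sigma(\theta+Wp)_i,\ \sigma(\theta+Wp')_i\big)\le\frac1{\rho_b}\sum_jA_{ij}\,\bar d(p_j,p_j').
\]
\end{proposition}

Both results are proved in Appendix \ref{app:dynamic}. Thus the Euclidean norm of the vector $(\bar d(p_i,p'_i))_i$ contracts by the factor $\rho/\rho_b$ in each iteration.

\subsection{From the dynamic system to the distribution}

Fix $W$ with $\|A\|_2\le\rho$. A \emph{system} $S=(U,\theta)$ is a machine on a subset $U\subset V$, with the weights inherited from $W$ and with any biases $\theta$ such that
\[
a_i(S):=b-\theta_i-\sum_{j\in U}W_{ij}^+\ge0\qquad\text{for all }i\in U.
\]
Write $\mu_S$ for its distribution and $p_i(S)=\mu_S(z_i=1)$.

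\emph{Freezing} node $i$ at a value $\lambda\in[0,1]$ gives $S^{i,\lambda}=\big(U\setminus\{i\},(\theta_j+\lambda W_{ij})_j\big)$. This increases $a_j$ by $W_{ij}^+-\lambda W_{ij}\ge0$, so $S^{i,\lambda}$ is again a system. For $\lambda\in\{0,1\}$, freezing is the same as conditioning. Freezings of different nodes commute.

Let $Z(\lambda)$ be the partition function of $S^{i,\lambda}$. The odds of $z_i=1$ under $\mu_S$ are $e^{\theta_i}Z(1)/Z(0)$, and $(\log Z)'(\lambda)=\sum_jW_{ij}\,p_j(S^{i,\lambda})$. Hence
\begin{equation}\label{eq:recursion}
p_i(S)=\sigma\Big(\theta_i+\sum_{j\in U\setminus\{i\}}W_{ij}\int_0^1p_j(S^{i,\lambda})\,\df\lambda\Big).
\end{equation}
This is the mean-field equation, evaluated at averaged marginals of smaller systems. In Appendix \ref{app:cov} we differentiate it to obtain our central estimate, a form of spectral independence \cite{alo}.

\begin{proposition}\label{pro:cov}
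Let $\rho\le\rho_b$. There are numbers $\omega_i\in[0,1]$, $i\in V$, depending only on $W$ and $b$, and a constant $C=C(b)$, with the following property. Let $\delta\in(0,1]$, and let $S=(U,\theta)$ be a system such that
\begin{equation}\label{eq:slack}
\max\{1-\rho/\rho_b,\ a_i(S),\ \omega_i\}\ge\delta\qquad\text{for all }i\in U .
\end{equation}
Then for every $\omega\in[0,1]$ and every $\alpha\in\mathbb R^U$ supported on $\{i:\omega_i\le\omega\}$,
\[
\Var_{\mu_S}(\alpha\cdot z)\le\frac C\delta\Big(1+\sqrt{\omega/\delta}\Big)\sum_i\alpha_i^2\,p_i(S).
\]
\end{proposition}

For $\rho<\rho_b$ we simply take $\delta=1-\rho/\rho_b$ and $\omega=1$. The numbers $\omega_i$ matter only at the critical point.

\subsection{Techniques for upper bounding the mixing time}

We use the continuous-time form \cite{ce} of the field dynamics \cite{cfyz}, with a separate starting time $t_i\in[0,\infty]$ for each node. Draw $z\sim\mu$ and independent standard exponential variables $E_i$. If $z_i=1$, node $i$ is \emph{revealed} at time $t_i+E_i$. If $z_i=0$, it is never revealed.

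Let $\mu_t$ be the conditional law of $z$ given the observations up to time $t$. By Bayes' rule, $\mu_t$ is the system in which the revealed nodes are frozen at $1$ and the bias of every other node $i$ is lowered by $(t-t_i)^+$. Let $J_t$ be the set of unrevealed nodes with $t_i\le t$. A node $i\in J_t$ is revealed at rate $p_i=\mu_t(z_i=1)$.

Write $\Ent_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$ and $D(q\,|\,p)=q\log(q/p)-q+p$.

\begin{lemma}\label{lem:loc}
For almost every $t$,
\begin{align}
\frac{\df}{\df t}E\Var_{\mu_t}f&=-E\sum_{i\in J_t}\frac{\Cov_{\mu_t}(f,z_i)^2}{p_i},\label{eq:dvar}\\
\frac{\df}{\df t}E\Ent_{\mu_t}f&=-E\Big[\mu_t(f)\sum_{i\in J_t}D(q_i\,|\,p_i)\Big].\label{eq:dent}
\end{align}
In the second formula, $f>0$ and $q_i=\mu_t(fz_i)/\mu_t(f)$.
\end{lemma}

\begin{proof}
The process $M_t=\mu_t(f)$ is a bounded martingale that is absolutely continuous between its jumps. At rate $p_i$ it jumps by $\Delta_i=\Cov_{\mu_t}(f,z_i)/p_i$. So for smooth $\Phi$, the function $E\Phi(M_t)$ is absolutely continuous with derivative
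\[
E\sum_{i\in J_t}p_i\big[\Phi(M_t+\Delta_i)-\Phi(M_t)-\Phi'(M_t)\Delta_i\big].
\]
Take $\Phi(M)=M^2$ and $\Phi(M)=M\log M$, noting in the second case that $M_t+\Delta_i=M_tq_i/p_i$.
\end{proof}

Put $T=b+2\log\rho_b$, which is positive by \eqref{eq:threshold}. Once the bias of a node has been lowered by $T$, the derivative of $\sigma$ is at most $e^{b-T}=\rho_b^{-2}$ on the range of its inputs. The interaction is then weak enough for a direct argument, given in Appendix \ref{app:base}.

\begin{lemma}\label{lem:base}
Let $\rho\le\rho_b$, and let all expectations be under $\mu_S$ for a system $S$.
\begin{enumerate}
\item[(i)] If $S$ is an RBM with $a_j(S)\ge T$ at every hidden node, then for functions $f$ of the visible layer,
\[
\Ent f\le2E\Ent(f\mid Y)\quad(f>0),\qquad \Var f\le2E\Var(f\mid Y).
\]
\item[(ii)] If $a_i(S)\ge T$ at every node, then $\Var f\le2\sum_iE\Var(f\mid z_{-i})$ for all $f$.
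\end{enumerate}
\end{lemma}

Expected conditional variance and entropy can only decrease under further conditioning. Therefore, if we evaluate a right-hand side in Lemma \ref{lem:base} under $\mu_t$ and average over the observations, the result is at most its value under $\mu$.

Finally, let $f_k$ be the density of the visible layer after $k\ge1$ Gibbs steps, relative to its stationary law. It is also the density of the whole state relative to $\mu$. Since $\log\sigma$ is $1$-Lipschitz, $\log\mu(x\mid y)-\log\mu(x\mid y')\le\sum_{i,j}A_{ij}\le\rho N$. Hence
\begin{equation}\label{eq:density}
0<f_1\le e^{\rho N},\qquad f_{k+1}=E\big[\,E[f_k\mid Y]\,\big|\,X\big].
\end{equation}

\section{Fast Mixing when $\rho<\rho_b$}\label{sec:fast}

In this section, constants depend on $b$ and $\rho$. Choose $b'\in(b,2)$ with $\rho<\rho_{b'}$. Proposition \ref{pro:cov}, applied with $b'$ in place of $b$, gives a constant $\eta\ge1$ such that
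\begin{equation}\label{eq:SI}
\Var(\alpha\cdot z)\le\eta\sum_i\alpha_i^2p_i\qquad\text{for all }\alpha .
\end{equation}
This holds for every machine whose weights are inherited from $W$ and whose inputs are at most $b'$. We first deduce that hidden nodes are not much more likely to be on together than they would be under independence.

\begin{lemma}\label{lem:joint}
There is a constant $K\ge1$ such that, for every system $S$ of an RBM and every set $B$ of its hidden nodes,
\[
\mu_S(z_j=1\text{ for all }j\in B)\le\prod_{j\in B}Kp_j(S).
\]
\end{lemma}

\begin{proof}
Let $I_j$ be the input of node $j$, and let $I=\sum_{j\in B}I_j$. This is an affine function of the visible layer. For $y\in[0,1]^B$, let $E^y$ denote expectation when $B$ is frozen at $y$.

Along the segment from $y$ to $y'$, the derivative of $E^yI$ is the covariance of $x\cdot W\ind_B$ and $x\cdot W(y'-y)$ in a system. Both coefficient vectors have length at most $\rho\sqrt{|B|}$. So \eqref{eq:SI} gives $|E^yI-E^{y'}I|\le\eta\rho^2|B|$. The mean $EI$ under $\mu_S$ is an average of values $E^{y'}I$. As in the derivation of \eqref{eq:recursion},
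\[
\log\frac{\mu_S(z_B=\ind)}{\mu_S(z_B=0)}=\int_0^1E^{\lambda\ind}I\,\df\lambda\le\sum_{j\in B}\big(EI_j+\eta\rho^2\big).
\]
Since $I_j\le b$, Jensen's inequality gives $p_j=E\sigma(I_j)\ge e^{EI_j}/(1+e^b)$. Take $K=(1+e^b)e^{\eta\rho^2}$.
\end{proof}

\begin{proposition}\label{pro:EI}
There is a constant $C_1$ with the following property. Let $S$ be a system of an RBM, and let $\nu$ be any law on its configurations, with marginals $q_j=\nu(z_j=1)$. Then
\[
\sum_{j\ \mathrm{hidden}}D\big(q_j\,|\,p_j(S)\big)\le C_1\KL(\nu\,\|\,\mu_S).
\]
\end{proposition}

\begin{proof}
We use the variational inequality $\KL(\nu\|\mu_S)\ge\nu(F)-\log\mu_S(e^F)$ twice. Put $K'=(eK)^2$.

\emph{Nodes with $q_j\le K'p_j$.} Let $\alpha_0=\min\{b'-b,1/\eta\}$, and suppose that $\max_j|\alpha_j|\le\alpha_0$. For $\lambda\in[0,1]$, tilt $\mu_S$ by $e^{\lambda\alpha\cdot z}$. The tilted machine has inputs at most $b'$, so it satisfies \eqref{eq:SI}. Let $Q(\lambda)$ be the tilted mean of $\sum_j\alpha_j^2z_j$. By Cauchy--Schwarz,
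\[
Q'(\lambda)=\Cov\Big(\sum_j\alpha_j^2z_j,\ \alpha\cdot z\Big)\le\eta\alpha_0Q(\lambda)\le Q(\lambda).
\]
So the tilted variance of $\alpha\cdot z$ is at most $e\eta Q(0)$. Integrating twice gives
\[
\log\mu_S\big(e^{\alpha\cdot(z-p)}\big)\le2\eta\sum_j\alpha_j^2p_j .
\]
Take $\alpha_j=\kappa(q_j-p_j)/p_j$ on the nodes under consideration and $\alpha_j=0$ elsewhere, where $\kappa=\min\{\alpha_0/K',1/(4\eta)\}$. Summing over these nodes,
\[
\KL(\nu\|\mu_S)\ge\frac\kappa2\sum_j\frac{(q_j-p_j)^2}{p_j}\ge\frac\kappa2\sum_jD(q_j\,|\,p_j).
\]

\emph{Nodes with $q_j>K'p_j$.} Now let $j$ range over these hidden nodes, and put $\zeta_j=q_j/(Kp_j)\ge1$. Expanding the product and using Lemma \ref{lem:joint},
\[
\mu_S\Big(\prod_j\zeta_j^{z_j}\Big)=\mu_S\Big(\prod_j\big(1+(\zeta_j-1)z_j\big)\Big)\le\prod_j\big(1+(\zeta_j-1)Kp_j\big)\le\exp\Big(\sum_jq_j\Big).
\]
Therefore
\[
\KL(\nu\|\mu_S)\ge\sum_jq_j\log\frac{q_j}{eKp_j}\ge\frac12\sum_jq_j\log\frac{q_j}{p_j}\ge\frac12\sum_jD(q_j\,|\,p_j).
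\]
The result follows with $C_1=2+2/\kappa$.
\end{proof}

We can now prove Theorem \ref{thm:main}(i). Run the localization with $t_j=0$ at hidden nodes and $t_i=\infty$ at visible nodes. Let $f>0$ be a function of the visible layer. Apply Proposition \ref{pro:EI} to $\mu_t$, with $\nu=f\mu_t/\mu_t(f)$. Then \eqref{eq:dent} gives
\[
\frac{\df}{\df t}E\Ent_{\mu_t}f\ge-C_1E\Ent_{\mu_t}f .
\]
Integrating up to time $T$ and using Lemma \ref{lem:base}(i),
\[
\Ent_\mu f\le e^{C_1T}E\Ent_{\mu_T}f\le2e^{C_1T}E\Ent_\mu(f\mid Y).
\]
Since $\Ent_\mu f=\Ent_\mu E[f\mid Y]+E\Ent_\mu(f\mid Y)$, it follows that
\[
\Ent_\mu E[f\mid Y]\le(1-\gamma)\Ent_\mu f,\qquad \gamma=e^{-C_1T}/2 .
\]
By \eqref{eq:density} and Jensen's inequality, $\Ent_\mu f_k\le(1-\gamma)^{k-1}\rho N$. Pinsker's inequality completes the proof.

\section{Slow Mixing and Hardness when $\rho>\rho_b$}\label{sec:slow}

In the uniform machine, suppose that a fraction $w$ of one layer is on. After the other layer is redrawn, the fraction that is on there has law $n^{-1}\mathsf{Bin}(n,\varphi(w))$, where $\varphi(w)=m(\rho w)$. The decreasing map $\varphi$ has a unique fixed point $w^*$. The number $h^*=\rho w^*$ satisfies
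\[
\frac{h^*}{m(h^*)}=\rho,\qquad|\varphi'(w^*)|=h^*\big(1-m(h^*)\big).
\]
Both $h/m(h)$ and $h(1-m(h))$ are strictly increasing. Since $m(\xi)=1-1/\xi$, their values at $h=\xi$ are $\rho_b$ and $1$. Hence $\varphi'(w^*)=-1$ if $\rho=\rho_b$, and $\varphi'(w^*)<-1$ if $\rho>\rho_b$.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We follow \cite{kwon}. Choose $\kappa>1$ and a small $\epsilon>0$ such that $\varphi'\le-\kappa$ on $[w^*-\epsilon,w^*+\epsilon]$. Then $\varphi\ge w^*+\kappa\epsilon$ on $[0,w^*-\epsilon]$, and $\varphi\le w^*-\kappa\epsilon$ on $[w^*+\epsilon,1]$. By Hoeffding's inequality, each layer update moves the fraction from one of these intervals to the other, except with probability at most $\beta=\exp(-2n(\kappa-1)^2\epsilon^2)$. After $k$ steps, the chains started from all zeros and all ones are therefore at total variation distance at least $1-4k\beta$. Thus $\tau\ge1/(8\beta)$.
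\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}(ii)]
Fix $c\in(\rho_b,\rho)$. On a graph of maximum degree $\Delta\ge3$, give every edge the weight $-c/\Delta$ and every node the bias $b$. This machine belongs to $\cM(b,\rho)$. It is an antiferromagnetic two-spin system that is not symmetric in the two spins. Its recursion on the $\Delta$-regular tree is
\[
h\mapsto(\Delta-1)\int_0^{c/\Delta}m(h+t)\,\df t .
\]
If the derivative at the fixed point is below $-1$, the system is in the tree non-uniqueness region. In that region, there is no FPRAS on $\Delta$-regular graphs unless $\mathrm{NP}=\mathrm{RP}$ \cite{slysun}. For systems that are not symmetric in the two spins, approximation on bipartite graphs of maximum degree $\Delta$ is \#BIS-hard \cite{cai}.

As $\Delta\to\infty$, the recursion and its derivative converge uniformly to $cm(h)$ and $cm'(h)$. Since $c>\rho_b$, the condition holds for some fixed large $\Delta$. The condition is open, so we may lower $b$ and perturb $c$ slightly to make $e^b$ and $e^{-c/\Delta}$ rational.
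\end{proof}

\section{Polynomial Mixing when $\rho=\rho_b$}\label{sec:critical}

\subsection{A lower bound on the mixing time}

We prove Theorem \ref{thm:main}(iii). Let $\bar X$ be the fraction of visible nodes that are on. Its stationary law is
\[
\pi(w)\propto\binom n{nw}e^{bnw}(1+e^{b-\rho w})^n .
\]
Define
\[
F(w)=w\log w+(1-w)\log(1-w)-bw-\log(1+e^{b-\rho w}).
\]
By Stirling's formula, the unnormalized weight of $w$ is of order $n^{-1/2}e^{-nF(w)}$ on compact subsets of $(0,1)$. It is at most $e^{-nF(w)}$ everywhere.

We have $F'(w)=\logit w-\logit\varphi(\varphi(w))$. The map $\varphi\circ\varphi$ is increasing, and by \eqref{eq:onestep} below it does not increase $d$. So $\varphi(\varphi(w))$ lies between $w$ and $w^*$, and $F$ is minimized at $w^*$. Both $F(0)$ and $F(1)$ are strictly larger than $F(w^*)$, because $F'$ diverges at the endpoints.

Since $\varphi'(w^*)=-1$, the first derivative of $\varphi\circ\varphi$ at $w^*$ is $1$, and the second is $\varphi''(\varphi'^2+\varphi')=0$. Hence $F(w)-F(w^*)=O((w-w^*)^4)$. There are of order $n^{3/4}$ lattice points within $n^{-1/4}$ of $w^*$, and each has mass comparable to $\max\pi$. Therefore $\max\pi=O(n^{-3/4})$, which implies $\Var\bar X=\Omega(n^{-1/2})$.

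The visible layer evolves as a reversible chain with Dirichlet form $E\Var(f\mid Y)$. Since $\Var(\bar X\mid Y)\le1/(4n)$, its spectral gap is $O(n^{-1/2})$. The bound $\tau\ge(1/\mathrm{gap}-1)\log2$ \cite[Theorem 12.5]{lp} completes the proof.

\subsection{An upper bound on the mixing time}

\begin{proposition}\label{pro:gap}
Consider any Boltzmann machine in $\cM(b,\rho)$ with $\rho\le\rho_b$, and run the localization with starting times $t_i=\omega_i$. Then for all $f$,
\[
\Var_\mu f\le\Gamma\,E\Var_{\mu_{T+1}}f,\qquad\Gamma=N^{C(b)}.
\]
If $\rho<\rho_b$, one can take $\Gamma$ to depend only on $b$ and $\rho$.
\end{proposition}

\begin{proof}
At time $t>0$, every unrevealed node has $a_i\ge t-\omega_i$, and hence $\max\{a_i,\omega_i\}\ge t/2$. Every node in $J_t$ has $\omega_i\le\min\{t,1\}$. Apply Proposition \ref{pro:cov} with $\delta=\min\{t/2,1\}$ and $\omega=\min\{t,1\}\le2\delta$. For $\alpha$ supported on $J_t$, we obtain
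\[
\Var_{\mu_t}(\alpha\cdot z)\le\eta(t)\sum_i\alpha_i^2p_i,\qquad\eta(t)=\min\Big\{N,\ \frac{C}{\min\{t,1\}}\Big\}.
\]
Here the bound $N$ is the Cauchy--Schwarz inequality. With $\alpha_i=\Cov_{\mu_t}(f,z_i)/p_i$ on $J_t$,
\[
\sum_i\alpha_i^2p_i=\Cov_{\mu_t}(f,\alpha\cdot z)\le\Big(\eta(t)\Var_{\mu_t}f\,\sum_i\alpha_i^2p_i\Big)^{1/2}.
\]
So the sum in \eqref{eq:dvar} is at most $\eta(t)\Var_{\mu_t}f$. We may therefore take
\[
\log\Gamma=\int_0^{T+1}\eta(t)\,\df t\le1+C\log N+CT .
\]
If $\rho<\rho_b$, use $\delta=1-\rho/\rho_b$ and $\omega=1$ instead, so that $\eta(t)$ is a constant.
\end{proof}

At time $T+1$, every unrevealed node has $a_i\ge T$. For an RBM, Lemma \ref{lem:base}(i) then gives $\Var_\mu f\le2\Gamma E\Var_\mu(f\mid Y)$ for functions of the visible layer. By \eqref{eq:density},
\[
\Var_\mu f_k\le\Big(1-\frac1{2\Gamma}\Big)^{k-1}e^{\rho_bN}.
\]
The total variation distance is at most $\frac12(\Var_\mu f_k)^{1/2}$. Thus $\tau=O(N\Gamma)$, which proves Theorem \ref{thm:main}(iv).

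For a general machine, Lemma \ref{lem:base}(ii) gives $\Var_\mu f\le2\Gamma\sum_iE\Var_\mu(f\mid z_{-i})$. So the single-node sampler has spectral gap at least $1/(2N\Gamma)$. Its kernel is positive semidefinite and $\mu(0)\ge(1+e^b)^{-N}$, so it mixes in polynomial time from the zero configuration. Finally,
\[
\frac1Z=\mu(0)=\prod_{i=1}^N\mu(z_i=0\mid z_1=\dots=z_{i-1}=0).
\]
Each factor is at least $1/(1+e^b)$ and is a marginal of a machine in $\cM(b,\rho)$. Estimating the factors by sampling gives an FPRAS. This proves Theorem \ref{thm:comp}(i).

\section{Conclusion}

The threshold found in \cite{kwon} is one point on a curve that determines when all machines in $\cM(b,\rho)$ can be sampled efficiently. Several questions remain. On the curve, our bounds on the worst-case mixing time are $\Omega(\sqrt N)$ and $N^{C(b)}$. We expect the lower bound to be sharp, but we have not proved this. Below the curve, we do not know whether the sampler has cutoff whenever its mixing time diverges. Finally, our condition involves the absolute weights. It would be interesting to combine it with the cancellations between signs that are used in \cite{wang,gsz}.

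\appendix

\section{Properties of the Dynamic System}\label{app:dynamic}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Let $\psi_0(h)=m(h)^s(1-m(h))h^r$. This is a product of log-concave functions, and
\[
(\log\psi_0)'=-s(1-m)+m+r/h .
\]
At $h=\xi$ we have $1-m=1/\xi$, so the derivative equals $-\frac12+(1-\frac1\xi)+(\frac1\xi-\frac12)=0$. Hence
\[
\max\psi_0=\psi_0(\xi)=\big(m(\xi)/\xi\big)^s=\rho_b^{-s}.
\]
If $h\ge b$, then $m(h)\le1/2$ and $\psi(h)=\psi_0(h)$, which tends to $0$ at infinity. If $0\le h<b$, then $v$ and $\bar m$ take the same values at $h$ and at $2b-h>h$. So $\psi(h)\le\psi_0(2b-h)$.
\end{proof}

For $p\in[0,1]$, write $[p]_{ij}=p$ if $W_{ij}\le0$, and $[p]_{ij}=1-p$ otherwise. Then $W_{ij}p=W_{ij}^+-A_{ij}[p]_{ij}$.

\begin{proof}[Proof of Proposition \ref{pro:dynamic}]
The derivatives of $m^s$ and $(1-m)^s$ with respect to $h^s$ have absolute values $vh^r/m^r$ and $vh^r/(1-m)^r$. Both are at most $\psi$. By Lemma \ref{lem:psi},
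\begin{equation}\label{eq:onestep}
\bar d\big(m(h),m(h')\big)\le d(h,h')/\rho_b .
\end{equation}
Now $\sigma(\theta+Wp)_i=m(h)$ with $h=a_i+\sum_jA_{ij}[p_j]_{ij}$ and $a_i\ge0$. Define $h'$ from $p'$ in the same way. By \eqref{eq:subadd}, $d(h,h')\le\sum_jA_{ij}\,\bar d(p_j,p_j')$.
\end{proof}

\section{Technical Proofs}

\subsection{Proof of Proposition \ref{pro:cov}}\label{app:cov}

Constants in this subsection depend only on $b$. By \eqref{eq:recursion}, $p_i(S)=m(h_i(S))$, where
\begin{equation}\label{eq:g}
h_i(S)=a_i(S)+g_i(S),\qquad g_i(S)=\int_0^1\sum_{j\in U\setminus\{i\}}A_{ij}\big[p_j(S^{i,\lambda})\big]_{ij}\,\df\lambda .
\end{equation}
Using Lemma \ref{lem:psi}, choose $H\ge1$ such that $\psi(h)^{1/s}\le1/(4\rho_b)$ for $h\ge H$. Let $m_0>0$ be the minimum of $\bar m$ on $[0,H]$. Choose $M>1$ such that
\begin{equation}\label{eq:M}
(Mm_0)^{-s}\le rH^{-s}(\rho_b/2)^s .
\end{equation}

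Taking a Perron vector on each connected component of $A$ gives a vector $u>0$ with $Au\le\rho u$. Define the set of \emph{light} neighbors of $i$, and their share of the weight, by
\[
L_i=\{j\in V:u_j\le u_i/M\},\qquad\omega_i=\frac1{\rho_bu_i}\sum_{j\in L_i}A_{ij}u_j\in[0,1].
\]
The other neighbors have bounded total weight:
\begin{equation}\label{eq:heavy}
\sum_{j\notin L_i}A_{ij}\le\frac M{u_i}\sum_jA_{ij}u_j\le M\rho_b .
\end{equation}
So $g_i$ can be large only because of light neighbors. The next two lemmas show that a small $\omega_i$ makes their contribution stable under freezing, while a large $\omega_i$ yields extra contraction.

\subsubsection{Stability under freezing}

\begin{lemma}\label{lem:stable}
Let $S'$ be obtained from a system $S$ by freezing $k$ nodes, and let $l$ be a node of $S'$. Then
\[
g_l(S)\le2h_l(S')+2\rho_b\sqrt{k\omega_l}+M\rho_b .
\]
\end{lemma}

\begin{proof}
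Let $B$ be the set of frozen nodes. For any system $S_1$ that contains $B$, let $S_1'$ be the result of freezing $B$ at the same values. For $j\in B$, let $p_j(S_1')$ denote the frozen value. With this convention, and for $i\notin B$, the identity \eqref{eq:recursion} for $S_1'$ can be written with the biases and the index set of $S_1$.

Put $e_i(S_1)=\bar d(p_i(S_1),p_i(S_1'))\le1$. By Proposition \ref{pro:dynamic} and the convexity of $\bar d$,
\begin{equation}\label{eq:e}
e_i(S_1)\le\frac1{\rho_b}\int_0^1\sum_jA_{ij}\,e_j(S_1^{i,\lambda})\,\df\lambda\qquad(i\notin B).
\end{equation}
Let $\gamma$ be the part of $g_l(S)$ in \eqref{eq:g} that comes from $j\in L_l$. Let $\gamma'$ be the same expression with $(S^{l,\lambda})'$ in place of $S^{l,\lambda}$. Then $\gamma'\le h_l(S')$, and
\[
d(\gamma,\gamma')\le\int_0^1\sum_{j\in L_l\cap U}A_{lj}\,e_j(S^{l,\lambda})\,\df\lambda .
\]
Now iterate \eqref{eq:e}, stopping at nodes of $B$. Each step removes a node, so the iteration ends. We obtain
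\[
d(\gamma,\gamma')\le\rho_b\sum_{j\in B}G_j .
\]
Here $G_j$ is the total weight of the self-avoiding paths that start at $l$, take their first step into $L_l$, and end at $j$ on their first visit to $B$. The weight of a path is the product of the entries of $A/\rho_b$ along it.

Consider the substochastic kernel $P_{ij}=A_{ij}u_j/(\rho_bu_i)$. The probability that its chain follows a given path from $l$ to $j$ is the weight of the path times $u_j/u_l$. None of our paths is an initial segment of another, so
\[
\sum_{j\in B}G_j\frac{u_j}{u_l}\le\sum_{j\in L_l}P_{lj}=\omega_l .
\]
Since $A$ is symmetric, reversing a path preserves its weight. The reversed paths from a fixed $j$ end on their first visit to $l$, so they also describe disjoint events. Hence $G_ju_l/u_j\le1$.

Multiplying the two bounds gives $\sum_jG_j^2\le\omega_l$. By Cauchy--Schwarz, $d(\gamma,\gamma')\le\rho_b\sqrt{k\omega_l}$. Since $s\ge1/2$,
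\[
\gamma\le\big(\gamma'^s+d(\gamma,\gamma')^s\big)^{1/s}\le2\gamma'+2d(\gamma,\gamma').
\]
Finally, $g_l(S)\le\gamma+M\rho_b$ by \eqref{eq:heavy}.
\end{proof}

\subsubsection{One step of contraction}

Let $\chi(h)=1$ for $h<H$, and let $\chi(h)=1/2$ for $h\ge H$.

\begin{lemma}\label{lem:contract}
Let $S$ satisfy \eqref{eq:slack}, let $i\in U$, and let $K>0$. Write $h=h_i(S)$, $g=g_i(S)$ and $h_j^\lambda=h_j(S^{i,\lambda})$. Define
\[
R=\int_0^1\sum_{j\in U\setminus\{i\}}A_{ij}\,\bar m(h_j^\lambda)^r\big(K\chi(h_j^\lambda)u_j\big)^s\,\df\lambda .
\]
Then, with $c_0=\min\{1/2,\,r/(sH)\}$,
\begin{align}
R&\le g^r(K\rho u_i)^s,\label{eq:holder}\\
v(h)R&\le\bar m(h)^r\big((1-c_0\delta)K\chi(h)u_i\big)^s.\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:g}, $\int\sum_jA_{ij}\bar m(h_j^\lambda)\,\df\lambda\le g$. So \eqref{eq:holder} is H\"older's inequality. We may assume that $g>0$, since otherwise $R=0$. Put $R^*=(v(h)R/\bar m(h)^r)^{1/s}$. We must show that $R^*\le(1-c_0\delta)K\chi(h)u_i$. By \eqref{eq:holder},
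\begin{equation}\label{eq:Rstar}
R^*\le\psi(h)^{1/s}(g/h)^{r/s}K\rho u_i .
\end{equation}
If $h\ge H$, this is at most $Ku_i/4$, which suffices. Assume now that $h<H$, so that $\chi(h)=1$. By \eqref{eq:slack}, one of three cases occurs.

\medskip\noindent\textbf{Case 1:} $\rho\le(1-\delta)\rho_b$. Then \eqref{eq:Rstar} and Lemma \ref{lem:psi} give $R^*\le(1-\delta)Ku_i$.

\medskip\noindent\textbf{Case 2:} $a_i(S)\ge\delta$. Then $(g/h)^{r/s}\le(1-\delta/H)^{r/s}\le1-c_0\delta$, and \eqref{eq:Rstar} again suffices.

\medskip\noindent\textbf{Case 3:} $\omega_i\ge\delta$. Call a pair $(j,\lambda)$ special if $j\in L_i$ and $h_j^\lambda<H$. Let $g'$ be the contribution of the special pairs to $\int\sum_jA_{ij}\bar m(h_j^\lambda)\,\df\lambda$. Such a pair has $u_j/\bar m(h_j^\lambda)\le u_i/(Mm_0)$. By \eqref{eq:M}, the special pairs contribute at most
\[
g'\Big(\frac{Ku_i}{Mm_0}\Big)^s\le rH^{-s}g'\,(K\rho_bu_i/2)^s
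\]
to $R$. Among the other pairs, those with $j\in L_i$ have $\chi=1/2$. So by H\"older's inequality the other pairs contribute at most
\[
(g-g')^r\big(K\rho_bu_i(1-\omega_i/2)\big)^s .
\]
Since $g<H$, concavity gives $(g-g')^r+rH^{-s}g'\le g^r$. Hence $R\le g^r\big(K\rho_bu_i(1-\omega_i/2)\big)^s$. As in \eqref{eq:Rstar}, this gives $R^*\le(1-\delta/2)Ku_i$.
\end{proof}

\subsubsection{Summing the influences}

Fix a system $S$ as in Proposition \ref{pro:cov}, and let $J=\{l\in U:\omega_l\le\omega\}$. Define weights
\[
w_l=u_l^s\big(1+g_l(S)\big)^r\quad(l\in J),\qquad w_l=0\quad(l\notin J).
\]
These weights stay fixed as nodes are frozen. For any system $S'$ obtained from $S$ by freezing, and any node $i$ of $S'$, set
\[
R_i^0(S')=w_i,\qquad R_i^{k+1}(S')=\int_0^1\sum_jA_{ij}\,v\big(h_j(S'^{\,i,\lambda})\big)\,R_j^k(S'^{\,i,\lambda})\,\df\lambda .
\]
Differentiating \eqref{eq:recursion} gives
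\[
\frac{\partial\logit p_i(S)}{\partial\theta_l}=\ind_{\{i=l\}}+\int_0^1\sum_jW_{ij}\,v\big(h_j(S^{i,\lambda})\big)\frac{\partial\logit p_j(S^{i,\lambda})}{\partial\theta_l}\,\df\lambda .
\]
Also $\Cov_{\mu_S}(z_i,z_l)=\partial p_i(S)/\partial\theta_l$ and $v(h_i(S))\le p_i(S)$. Iterating the last display yields
\begin{equation}\label{eq:expand}
\sum_{l\in J}|\Cov_{\mu_S}(z_i,z_l)|\,w_l\le p_i(S)\sum_{k\ge0}R_i^k(S).
\end{equation}

Fix $k\ge1$. Let $S'$ be obtained from $S$ by $k$ freezings, let $l\in J$ be a node of $S'$, and write $h'=h_l(S')$. Using $v\le\bar m\le m$, then $r\le s$, and then Lemma \ref{lem:stable},
\[
\Big(\frac{v(h')w_l}{\bar m(h')^r}\Big)^{1/s}\le m(h')\big(1+g_l(S)\big)u_l\le m(h')\big(1+2h'+2\rho_b\sqrt{k\omega}+M\rho_b\big)u_l .
\]
The function $h\,m(h)$ is bounded. So there is a constant $C\ge1$ such that, with $K_k=C(1+\sqrt{k\omega})$,
\[
v(h')R_l^0(S')\le\bar m(h')^r\big(K_k\chi(h')u_l\big)^s .
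\]
This also holds for $l\notin J$, where the left side vanishes.

Freezing preserves \eqref{eq:slack}, because it does not decrease any $a_i$. We may therefore apply \eqref{eq:contract} $k-1$ times, moving back toward $S$, and then apply \eqref{eq:holder} once at $S$ itself. For $i\in J$ this gives
\[
R_i^k(S)\le g_i(S)^r\big(\rho_bK_k(1-c_0\delta)^{k-1}u_i\big)^s\le C'\big(1+\sqrt{k\omega}\big)(1-c_0\delta)^{s(k-1)}w_i .
\]
Summing over $k$ in \eqref{eq:expand},
\[
\sum_{l\in J}|\Cov_{\mu_S}(z_i,z_l)|\,w_l\le\frac{C''}\delta\Big(1+\sqrt{\omega/\delta}\Big)p_i(S)\,w_i\qquad(i\in J).
\]
The proposition now follows from the inequality $2|\alpha_i\alpha_l|\le\alpha_i^2w_l/w_i+\alpha_l^2w_i/w_l$. \qed

\subsection{Proof of Lemma \ref{lem:base}}\label{app:base}

For a function $F$ on a discrete cube, let $\ell_i(F)$ be the largest change in $F$ caused by flipping coordinate $i$.

\medskip\noindent\textbf{Part (i).} We use the extremizer argument of Caputo, M\"unch and Salez \cite{cms}. Maximize
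\[
\Ent E[f\mid Y]-\tfrac12\Ent f
\]
over functions $f\ge0$ of the visible layer with $Ef=1$. All conditional probabilities are positive, so the first term is smooth on this simplex. The second term has inward derivative $+\infty$ at the boundary. Hence a maximizer $f$ is positive. With $\hat f=E[f\mid Y]$, it satisfies
\[
\tfrac12\log f=E[\log\hat f\mid X]+\text{constant}.
\]
Given $X$, the hidden nodes are independent. Flipping $x_i$ changes the conditional mean of $y_j$ by at most $\rho_b^{-2}A_{ij}$. Therefore
\begin{equation}\label{eq:lip1}
\ell_i(\log f)\le2\rho_b^{-2}\sum_jA_{ij}\,\ell_j(\log\hat f).
\end{equation}

Next, extend $\hat f$ to fractional $y$ by freezing. Then $\partial_j\log\hat f=\sum_iW_{ij}(\tilde p_i-p_i)$, where $p_i$ is the mean of $x_i$ under the product law given $y$, and $\tilde p_i$ is its mean after this law is tilted by $f$. The tilt changes the log-odds of $x_i$, given the other visible nodes, by at most $\ell_i(\log f)$. So $|\tilde p_i-p_i|\le\ell_i(\log f)/4$, and
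\begin{equation}\label{eq:lip2}
\ell_j(\log\hat f)\le\tfrac14\sum_iA_{ij}\,\ell_i(\log f).
\end{equation}
By \eqref{eq:lip1} and \eqref{eq:lip2}, $\|\ell(\log f)\|_2\le\frac12\|\ell(\log f)\|_2$. So the maximizer is constant and the maximum is $0$.

Thus $\Ent E[f\mid Y]\le\frac12\Ent f$ for all $f$, which is the stated entropy inequality. The variance inequality follows by applying it to $1+\epsilon f$ and letting $\epsilon\to0$.

\medskip\noindent\textbf{Part (ii).} This is the spectral form of Dobrushin's condition \cite{hayes}. Let $E_j$ denote conditional expectation given $z_{-j}$. Suppose that $f$ is nonconstant and $\sum_{j\in U}(f-E_jf)=\kappa f$. We have $\ell_i(E_if)=0$, and
\[
\ell_i(E_jf)\le\ell_i(f)+\rho_b^{-2}A_{ij}\,\ell_j(f)\qquad(j\ne i).
\]
Apply these bounds to the identity $(|U|-\kappa)f=\sum_jE_jf$. This gives $(1-\kappa)\ell(f)\le\rho_b^{-2}A\,\ell(f)$ in each coordinate. Hence $\kappa\ge1-1/\rho_b\ge1/2$. The quadratic form of the operator $f\mapsto\sum_j(f-E_jf)$ is $\sum_jE\Var(f\mid z_{-j})$, so the claim follows. \qed

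\end{document}
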